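\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Z}{\mathbb{Z}}

\title{Unpredictable Satisfiability at an Exact Phase Transition:\\
Conditional Hardness of Non-Binary Model RB}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model RB is a random CSP model whose satisfiability threshold is known exactly. Xu and Li asked whether its instances stay hard as the number $n$ of variables grows. We give a conditional answer that applies to all algorithms. Assume that Goldreich's generator, with the XOR-AND predicate on random literals, is pseudorandom with $O(n\ln n)$ outputs. Let the arity be $k\ge6$, the tightness $p$ small enough, and the domain exponent $\alpha$ large enough. Then, at the point where half of the instances are satisfiable, no polynomial-time algorithm guesses satisfiability with probability above $1/2+o(1)$. If the generator resists circuits of size $\exp(n^{1-\eta})$ for every $\eta>0$, the conclusion holds for such circuits too. For the same $k$ and $p$ and every $\alpha>1/k$, they then also fail to find solutions in a band below the threshold where almost all instances are satisfiable. Under a less studied assumption about random relations on a fixed domain, both results extend to all $k\ge3$ and $p\le1-1/k$. The binary case remains open.
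\end{abstract}

\section{Introduction}

The experiments of Cheeseman, Kanefsky and Taylor (1991) suggested that random instances of NP-complete problems have a sharp satisfiability threshold, and that instances at the threshold are hard. The first claim is now a theorem for many models, including random $k$-SAT with large $k$ (Ding, Sly, \& Sun, 2022). Most evidence for the second concerns restricted methods, such as resolution (Chv\'atal \& Szemer\'edi, 1988) or low-degree polynomials (Bresler \& Huang, 2021). A proof for all algorithms would give $\mathrm P\ne\mathrm{NP}$, so the realistic aim is a reduction from a problem that is believed hard for independent reasons. Vafa and Vaikuntanathan (2025) found such a reduction for search in the symmetric perceptron with vanishing margin. Deciding satisfiability at a threshold is a particularly delicate target. The reduction has to reproduce the random model so closely that the probability of being satisfiable does not change.

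Model RB of Xu and Li (2000) is a natural place to try. Its domains grow with the number of variables, and its threshold lies where the expected number of solutions is one. Xu and Li argued for its hardness by matching its parameters to experiments on Model B, and left open whether hard instances remain frequent as $n$ grows. They later proved exponential lower bounds for tree-like resolution (Xu \& Li, 2006). Zhao, Xu and Zheng (2008) bounded the scaling window. Xu, Boussemart, Hemery and Lecoutre (2007) and Zhou (2021) compared forced satisfiable instances with unforced ones, which relates the two problems without showing either to be hard. Xu and Zhou (2023) argue that exhaustive search is necessary, assuming that the algorithm works by division into subproblems. We know of no published reduction showing that satisfiability is hard to decide at this threshold.

In this paper we give such a reduction. It starts from a planted problem with a fixed domain and $\Theta(n\ln n)$ constraints, far above that problem's own threshold. It hides the fixed domain at a random place inside each large domain of Model RB. If an explicit constant, the \emph{cost} of the planted problem, is below one and the domains are large enough, the output is statistically close to a critical instance. We deduce that, if the planted problem is pseudorandom, the output of every efficient algorithm is asymptotically independent of the number of solutions. A nearly exponential assumption also gives hardness of search below the threshold. We then show that the generator of Goldreich (2000), with the XOR-AND predicate on random literals, yields a problem of cost below one for every $k\ge6$ and all small $p$. A second construction covers all $k\ge3$ and all $p$, but its pseudorandomness is a separate assumption.

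Several ideas come from earlier work. Comparing planted and unplanted models through the number of solutions goes back to Juels and Peinado (2000) and Achlioptas and Coja-Oghlan (2008). Our planted problems are quiet plantings in the spirit of Krzakala and Zdeborov\'a (2009). Feldman, Perkins and Vempala (2015) related planted satisfiability to Goldreich's generator through Fourier coefficients. We also use the reverse hypercontractive inequality of Mossel, Oleszkiewicz and Sen (2013).

\section{Definitions and Notations}

An instance $I$ of Model RB has $n$ variables with domain $[d]$, where $d=n^\alpha$, and $m=rn\ln n$ independent constraints. Each constraint has a uniformly random \emph{scope} $e$, an ordered list of $k$ distinct variables, and a uniformly random set of $q=pd^k$ incompatible tuples. We write $x_e$ for the restriction of an assignment $x$ to $e$, and $N$ for the number of solutions. Put
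\[
\Lambda=-\ln(1-p),\qquad r_{cr}=\frac{\alpha}{\Lambda},\qquad \gamma=\frac{kp}{\Lambda}-1 .
\]
Then $E(N)=d^ne^{-\Lambda m}$. Xu and Li (2000) proved that $r_{cr}$ is the threshold when $\alpha>1/k$ and $k\ge1/(1-p)$. The latter condition gives $\gamma>0$, since $\Lambda<p/(1-p)$.

The arity $k$ is fixed. As $d$ and $q$ are integers, $\alpha$ and $p$ may differ by $o(1)$ from the constants in our hypotheses, and $r_{cr}$ and $E(N)$ are computed from the actual values. When $\alpha>1/k$, changing $q$ by one changes $E(N)$ by a factor $1+o(1)$. So $E(N)$ can be made to converge to any $\lambda\in(0,\infty)$.

Let $P$ be the law of $I$, and let $P_x$ be this law conditioned on $x$ being a solution. The constraints are still independent under $P_x$. A \emph{forced} instance is drawn from $P_x$ with $x$ uniform.

Algorithms are Boolean circuits. They may have extra random inputs of any distribution independent of the instance. This includes the usual randomized algorithms.

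\begin{definition}
A source of arity $k$ consists of an integer $b\ge2$ and a distribution $Q$ on relations $R\subseteq\Z_b^k$ with $0\in R$, neither depending on $n$. Given a secret $s\in\Z_b^n$, a planted sample is $(e,\,s_e+R)$, where $e$ is a uniform scope and $R\sim Q$ is independent of $e$. A null sample is $(e,\,y+R)$, with $y$ independent and uniform in $\Z_b^k$. The law of $y+R$ is denoted by $\bar Q$.
\end{definition}

\begin{definition}
A source is $T$-secure, for a function $T=T(n)\ge1$, if the following holds for every constant $c$. Circuits of size $(nT)^c$ have advantage $o(1)$ in distinguishing $\lceil cn\ln n\rceil$ independent planted samples, with one uniform secret, from as many null samples. It is secure if it is $1$-secure, and strongly secure if it is $\exp(n^{1-\eta})$-secure for every $\eta>0$.
\end{definition}

\begin{definition}
Let $U$ be the law of the relation that contains each tuple of $\Z_b^k$ independently with probability $1-p$. Let $U_0$ be $U$ conditioned on containing $0$. With $\chi^2(\mu,\nu)=\sum_R\mu(R)^2/\nu(R)-1$, put
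\[
\kappa_1=\frac{\chi^2(Q,U_0)}{\Lambda},\qquad \kappa_0=\frac{\chi^2(\bar Q,U)}{\Lambda}.
\]
The cost of the source at tightness $p$ is $\kappa=\max\{\kappa_0,\kappa_1\}$.
\end{definition}

\begin{definition}
A planted sample of the XOR-AND generator with secret $s\in\Z_2^n$ consists of five uniformly random distinct indices $i_1,\dots,i_5$, five uniform bits $c_1,\dots,c_5$, and the label
\[
\ell_1+\ell_2+\ell_3+\ell_4\ell_5\in\Z_2,\qquad\text{where }\ell_j=s_{i_j}+c_j .
\]
In a null sample the label is an independent uniform bit. Security is defined as in Definition 2.
\end{definition}

This is Goldreich's generator with the predicate of Mossel, Shpilka and Trevisan (2003). The random negations $c_j$ are absent from Goldreich's original proposal. They are customary for random CSPs, and our proof uses them. O'Donnell and Witmer (2014) give evidence that this predicate is secure with as many as $n^{3/2-\epsilon}$ samples. With $\Delta n$ samples, sum-of-squares refutation needs degree $\Omega(n/(\Delta^2\ln\Delta))$ (Kothari, Mori, O'Donnell, \& Witmer, 2017). At $\Delta=O(\ln n)$ the attacks known to us, such as that of Couteau et al.\ (2018), take time $\exp(n/(\ln n)^{O(1)})$. This is consistent with strong security.

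\section{Main Results}

The first two theorems transfer hardness from any source of cost below one.

\begin{theorem}
Let $k\ge1/(1-p)$, and suppose that there is a $T$-secure source of arity $k$ and cost $\kappa<1$ at tightness $p$. Let $\alpha>\max\{1/(1-\kappa),\,1/\gamma\}$ and $E(N)\to\lambda\in(0,\infty)$. Then $N$ converges in law to a Poisson variable of mean $\lambda$. For all circuits $A$ of size $(nT)^{O(1)}$ with output in $\{0,1\}$, and every fixed $j\ge0$,
\begin{equation}\label{indep}
\Pr(A(I)=1\mid N=j)-\Pr(A(I)=1)\to0 .
\end{equation}
In particular, $A$ decides satisfiability correctly with probability at most $\max\{e^{-\lambda},1-e^{-\lambda}\}+o(1)$. Circuits of this size find a solution, of an unforced or a forced instance, with probability $o(1)$.
\end{theorem}

\begin{theorem}
Let $\alpha>1/k$, and suppose that there is a strongly secure source of arity $k$ and cost $\kappa<1$ at tightness $p$. Fix $\delta,\eta>0$ and let $r_{cr}-n^{-\delta}\le r=O(1)$. For large $n$, every circuit of size $\exp(n^{1-\eta})$ finds a solution with probability less than $\exp(-n^{1-\eta})$. If moreover $k\ge1/(1-p)$ and $\delta<\min\{1,\alpha\gamma\}$, then $\Pr(Sat)\to1$ at $r=r_{cr}-n^{-\delta}$.
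\end{theorem}

The next theorem supplies a source.

\begin{theorem}
For every $k\ge6$ there is a constant $\kappa(k)<1$ with the following property. For each $p\le2^{-k}$ there is a source of arity $k$ and cost $\kappa(k)+O_k(p)$ at tightness $p$ that is $T$-secure whenever the XOR-AND generator is. One may take $\kappa(8)=17/35$.
\end{theorem}

Since $\gamma\to k-1$ as $p\to0$, these theorems give the following.

\begin{corollary}
For every $k\ge6$ there are $p_0>0$ and $\alpha_0$ such that the following holds for $0<p<p_0$.

(a) If the XOR-AND generator is secure, $\alpha\ge\alpha_0$ and $E(N)\to\ln2$, then $\Pr(Sat)\to1/2$, and no polynomial-time algorithm decides satisfiability with probability above $1/2+o(1)$. For $k=8$ one may take $\alpha_0=2$.

(b) If the generator is strongly secure, then (a) holds for circuits of size $\exp(n^{1-\eta})$ for every $\eta>0$, and the conclusions of Theorem 2 hold for every $\alpha>1/k$.
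\end{corollary}

Our $p_0$ is exponentially small in $k$. To reach larger $p$ we use a different source. Call a source \emph{pairwise uniform} if, given one planted sample with a uniform secret, any two coordinates of $s_e$ are still uniform on $\Z_b^2$.

\begin{theorem}
Let $k\ge3$ and $0<p<1$. For all large $b$ there is an explicit pairwise uniform source $Q_b$ of arity $k$, whose null law is $U$ conditioned on an event of probability $1-o_b(1)$. Its cost at tightness $p$ tends to $0$ as $b\to\infty$.
\end{theorem}

\begin{corollary}
Let $k\ge3$ and $k\ge1/(1-p)$. If $Q_b$ is $T$-secure for infinitely many $b$, the conclusions of Theorem 1 hold for every $\alpha>\max\{1,1/\gamma\}$. If it is strongly secure for infinitely many $b$, those of Theorem 2 hold for every $\alpha>1/k$.
\end{corollary}

The last statement covers all non-binary parameters of the threshold theorem of Xu and Li (2000). The lower bound of Kothari et al.\ (2017) applies to $Q_b$, since each of its relations supports a pairwise uniform distribution. Still, the security of $Q_b$ is an additional assumption, which we do not derive from that of the XOR-AND generator.

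Above the threshold, random 3-SAT can serve as the starting point. A \emph{refuter} is a circuit that never accepts a satisfiable instance.

\begin{theorem}
Let $k\ge3$, $\alpha>1$ and $\rho>1$, let $p$ be sufficiently small in terms of these, and let $r=\rho\,r_{cr}$. A refuter for Model RB of size $T$ and acceptance probability $\sigma$ yields a refuter for random 3-SAT with $n$ variables and $O(n\ln n)$ clauses. The latter has size $T+n^{O(1)}$ and acceptance probability at least $\sigma-o(1)$.
\end{theorem}

\section{Proof of Theorem 1 and Theorem 2}

\subsection{Hiding a Fixed Domain}

The following map $\Phi$ turns $m$ samples of a source into an instance. Choose independent uniform injections $\phi_i:\Z_b\to[d]$, one for each variable. For a scope $e$, let $\phi_e:\Z_b^k\to[d]^k$ be the product map, and call its image the \emph{box} of $e$. A sample $(e,R)$ becomes a constraint with scope $e$, in which $\phi_e(y)$ is compatible exactly when $y\in R$. Further incompatible tuples are chosen uniformly outside the box until there are $q$ in all.

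The map has polynomial size. If the samples are planted, then $x_i=\phi_i(s_i)$ defines a solution $x$, which is uniform for every fixed $s$.

\begin{lemma}
Let $\alpha>1/k$ and $\limsup r/r_{cr}\le\rho$ for a constant $\rho$.

(a) Let the samples be planted and let $\kappa'>\rho\kappa_1$. Given $s$ and $x$, the output of $\Phi$ has a density $L_x$ with respect to $P_x$ that does not depend on $s$, and
\begin{equation}\label{hide}
E_{P_x}(L_x^2)\le\exp\big(b^2nd^{\kappa'-1}+o(1)\big).
\end{equation}

(b) Let the samples be null and let $\kappa'>\rho\kappa_0$. The density of the output with respect to $P$ satisfies the same bound under $P$.

In either case, if $\alpha(1-\kappa')>1$, the output is within total variation distance $o(1)$ of the reference law.
\end{lemma}

\begin{proof}
(a) Put $\psi_i(u)=\phi_i(s_i+u)$. Given $s$ and $x$, the $\psi_i$ are independent uniform injections with $\psi_i(0)=x_i$. For a constraint with scope $e$, let $R_\psi$ be the set of $u$ for which $\psi_e(u)$ is compatible. Given $\psi$, the output constraints are independent, with uniform scopes and $R_\psi\sim Q$.

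Under $P_x$, fix at most $2b^k$ tuples of one constraint, all different from $x_e$. Each compatibility pattern on them has $1+O(d^{-k})$ times the probability that it would have if tuples were independently incompatible with probability $p$. Given $R_\psi$, both $P_x$ and $\Phi$ complete the constraint uniformly. So one output constraint has density $(1+O(d^{-k}))h(R_\psi)$, where $h=Q/U_0$. The density $L_x$ is the average over $\psi$ of the product of these $m$ densities. Since $md^{-k}\to0$,
\begin{equation}\label{replica}
E_{P_x}(L_x^2)\le(1+o(1))\,E_{\psi,\psi'}\Big[\big(E^*[h(R_\psi)h(R_{\psi'})]\big)^m\Big].
\end{equation}
Here $\psi'$ is an independent copy of $\psi$. The expectation $E^*$ is over one constraint with a uniform scope, whose tuples other than $x_e$ are independent.

Let $W$ be the set of variables $i$ for which the images of $\psi_i$ and $\psi'_i$ share a value other than $x_i$. Each variable lies in $W$ independently, with probability at most $(b-1)^2/(d-1)\le b^2/d$. Fix the scope, and let $H\subseteq[k]$ be the set of its positions that hold variables of $W$. A tuple in both boxes agrees with $x_e$ outside $H$. Its preimages under $\psi_e$ and $\psi'_e$ are therefore supported in $H$.

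Let $h_H$ be the conditional expectation of $h$, under $U_0$, given the membership of all $u$ supported in $H$. The two relations are independent given the common tuples. By the Cauchy--Schwarz and Jensen inequalities,
\[
E^*[h(R_\psi)h(R_{\psi'})\mid e]\le E_{U_0}(h_H^2).
\]

Expand $h$ in the orthonormal product basis of $U_0$. The coefficients $\hat h(X)$ are indexed by sets $X\subseteq\Z_b^k\setminus\{0\}$, with $\hat h(\emptyset)=1$ and $\sum_{X\ne\emptyset}\hat h(X)^2=\kappa_1\Lambda$. The quantity $E(h_H^2)$ is the sum of $\hat h(X)^2$ over those $X$ whose elements are all supported in $H$. For nonempty $X$ this requires some particular position to be in $H$, an event of probability $|W|/n$ over the scope. Hence
\[
E^*[h(R_\psi)h(R_{\psi'})]\le1+\kappa_1\Lambda|W|/n .
\]
For large $n$ we have $\kappa_1\Lambda m/n\le\kappa'\ln d$. So the expectation on the right of (\ref{replica}) is at most
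\[
E\big(d^{\kappa'|W|}\big)\le\big(1+b^2d^{\kappa'-1}\big)^n,
\]
which proves (\ref{hide}).

(b) Repeat the argument with $\phi,\phi'$ in place of $\psi,\psi'$, with all tuples independent, and with $h=\bar Q/U$. Let $W$ be the set of variables at which the two images meet. If the first variable of the scope is outside $W$, the boxes are disjoint and the conditional expectation of the product is $1$. Otherwise it is at most $E_U(h^2)=1+\kappa_0\Lambda$. The rest is unchanged.

Finally, if $\alpha(1-\kappa')>1$, the density has mean $1$ and variance $o(1)$.
\end{proof}

\subsection{The Second Moment}

The next estimate is essentially that of Xu and Li (2000), as refined by Zhao et al.\ (2008). We include a short proof.

\begin{lemma}
Let $\alpha>1/k$ and $k\ge1/(1-p)$.

(a) If $\alpha\gamma>1$ and $E(N)\to\lambda\in(0,\infty)$, then $E(N^2)\le\lambda^2+\lambda+o(1)$.

(b) If $0<\delta<\min\{1,\alpha\gamma\}$ and $\ln E(N)\ge n^{1-\delta}$, then $\Pr(Sat)\to1$.
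\end{lemma}

\begin{proof}
Let $f(\tau)=\ln(1+p\tau^k/(1-p))$. Two assignments that agree on $S$ variables agree on a random scope with probability at most $(S/n)^k$. Two different tuples are both compatible with probability at most $(1-p)^2$. Hence
\begin{equation}\label{second}
\frac{E(N^2)}{E(N)^2}\le\sum_{S=0}^n\binom nSd^{-S}(1-1/d)^{n-S}e^{mf(S/n)}.
\end{equation}
The sign of $f''(\tau)$ is that of $(k-1)(1-p)-p\tau^k$, so $f$ is strictly convex on $[0,1]$. Also $f(0)=0$, $f(1)=\Lambda$ and $f'(1)=(1+\gamma)\Lambda$. In both cases $\Lambda m\le n\ln d+O(1)$. Fix $\beta\in(1/k,\min\{\alpha,1\})$ and $\gamma'\in(0,\gamma)$, and then a sufficiently small $\epsilon>0$.

\emph{Case 1: $S\le n^{1-\beta}$.} Here $mf(S/n)=o(1)$, so these terms sum to at most $1+o(1)$.

\emph{Case 2: $n^{1-\beta}<S\le\epsilon n$.} Here $mf(S/n)=O(\epsilon S\ln n)$. The term is at most $(e\,n^{\beta-\alpha+O(\epsilon)})^S$, and the sum is $o(1)$.

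\emph{Case 3: $\epsilon n<S<(1-\epsilon)n$.} Strict convexity gives $f(S/n)\le\Lambda(S/n-c)$ for a constant $c>0$. Each term is $O(2^nd^{-cn})$, and the sum is $o(1)$.

\emph{Case 4: $S=n-j$ with $j\le\epsilon n$.} The term $j=0$ is $1/E(N)$. In general $f(1-j/n)\le\Lambda(1-(1+\gamma')j/n)$, so the term is at most
\[
\binom njd^{-\gamma'j}E(N)^{-1+(1+\gamma')j/n}.
\]
The terms with $j\ge1$ thus sum to at most $\max\{E(N)^{-1},E(N)^{-1/2}\}\,(\exp(n^{1-\alpha\gamma'})-1)$.

The last expression is $o(1)$ if we take $\alpha\gamma'>1$ in (a) and $\alpha\gamma'>\delta$ in (b). This proves (a), and (b) follows from $\Pr(Sat)\ge E(N)^2/E(N^2)$.
\end{proof}

\subsection{Adding One Solution}

Lemma 1 will show that forced and unforced instances are indistinguishable. That only makes an algorithm uncorrelated with $N$. To obtain independence we add solutions one at a time.

Define a randomized map $\Gamma$ as follows. Choose a uniform assignment $x$. In each constraint that $x$ violates, make a uniformly random compatible tuple incompatible, and then make $x_e$ compatible. By symmetry, if $I\sim P$, then $\Gamma I$ has law $P_x$ given $x$. So $\Gamma I$ is a forced instance, and its density with respect to $P$ is $N/E(N)$.

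Let $D_j$ be $P$ conditioned on $N=j$. The first part of the next lemma is the usual size-bias argument for a Poisson limit (Barbour, Holst, \& Janson, 1992).

\begin{lemma}
Under the conditions of Lemma 2(a), for each fixed $j$ we have $\Pr(N=j)\to\pi_j=e^{-\lambda}\lambda^j/j!$. The image of $D_j$ under $\Gamma$ is within total variation distance $o(1)$ of $D_{j+1}$.
\end{lemma}

\begin{proof}
Let $I\sim P$, and let $N'$ be the number of solutions of $\Gamma I$. Let $Y$ count the solutions of $I$, other than $x$, that also solve $\Gamma I$. A given solution of $I$ equals $x$ with probability $d^{-n}$, and is destroyed with probability at most $m/((1-p)d^k)$. Hence $E(N-Y)=o(1)$.

On the other hand $N'\ge Y+1$, and Lemma 2 gives $E(N')=E(N^2)/E(N)\le\lambda+1+o(1)$. So the nonnegative integer $N'-Y-1$ has mean $o(1)$. It follows that $N'=N+1$ with probability $1-o(1)$. Therefore
\[
\frac{j+1}{E(N)}\Pr(N=j+1)=\Pr(N'=j+1)=\Pr(N=j)+o(1).
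\]
Since $E(N)$ is bounded, the laws of $N$ are tight, and this recursion identifies the limit as Poisson.

The density $N/E(N)$ is constant on instances with $j+1$ solutions. So $\Gamma I$ has law exactly $D_{j+1}$ given $N'=j+1$. The events $N'=j+1$ and $N=j$ have probabilities bounded away from zero, and their symmetric difference has probability $o(1)$. This gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem 1]
Choose $\kappa'>\kappa$ with $\alpha(1-\kappa')>1$ and apply Lemma 1 with $\rho=1$. Up to total variation distance $o(1)$, the map $\Phi$ sends null samples to $I\sim P$ and planted samples to $\Gamma I$. By security, every circuit $B$ of size $(nT)^{O(1)}$ satisfies
\begin{equation}\label{forced}
\Pr(B(\Gamma I)=1)=\Pr(B(I)=1)+o(1).
\end{equation}
Let $\Gamma^j$ denote $j$ applications of $\Gamma$ with independent randomness. Taking $B=A,\ A\circ\Gamma,\ \dots,\ A\circ\Gamma^{j-1}$ gives
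\[
\Pr(A(\Gamma^jI)=1)=\Pr(A(I)=1)+o(1)
\]
for every fixed $j$.

Every subsequence of $n$ has a further subsequence on which $\Pr(A(I)=1)\to a$ and $D_i(A=1)\to a_i$ for all $i$. By Lemma 3, $\Gamma^j$ sends $D_i$ to within $o(1)$ of $D_{i+j}$. Using tightness, we obtain
\[
\sum_{i\ge0}\pi_ia_{i+j}=a\qquad\text{for all }j\ge0 .
\]
Let $V$ be the left shift on bounded sequences. These equations say that $e^{\lambda(V-1)}$ maps $(a_i)$ to the constant sequence $a$. This operator has the bounded inverse $e^{-\lambda(V-1)}$, which fixes constant sequences. Hence $a_i=a$ for all $i$, which proves (\ref{indep}).

Along the subsequence, $A$ decides satisfiability correctly with limiting probability $(1-a)e^{-\lambda}+a(1-e^{-\lambda})$. This gives the stated bound. For a search algorithm, let $A=1$ when its output is a solution. Then $a_0=0$, so $a=0$. The claim for forced instances follows from (\ref{forced}).
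\end{proof}

\subsection{Search below the Threshold}

Two difficulties arise in Theorem 2. There are many solutions, so an algorithm rarely returns the planted one. Also, for small $\alpha$, Lemma 1 no longer gives closeness in total variation. We handle both by resampling a few constraints.

We use Corollary 1.11 of Mossel et al.\ (2013). Let $K_t$ act on a finite product probability space by resampling each coordinate independently with probability $1-e^{-t}$. Then $\|K_tg\|_v\ge\|g\|_u$ for all positive $g$, whenever $v<u<1$ and $t\ge\ln\frac{1-v}{1-u}$.

\begin{lemma}
Let $\mu,\nu$ be distributions on a finite set with $\nu\ge\theta\mu$, where $\theta>0$, and let $0<\epsilon<1$. Draw $\omega\sim\mu^m$. Form $\omega'$ by replacing each coordinate, independently with probability $\epsilon$, by a fresh sample from $\nu$. For all functions $f,g$ with values in $[0,1]$,
\[
E[f(\omega)g(\omega')]\ge(1-\epsilon)^m\big(E_{\mu^m}f\cdot E_{\mu^m}g\big)^{2/(\epsilon\theta)} .
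\]
\end{lemma}

\begin{proof}
Regard a sample from $\nu$ as coming from $\mu$ with probability $\theta$. With probability at least $(1-\epsilon)^m$, all replacements come from $\mu$. Given this, coordinates are independently resampled from $\mu$ with a probability $\epsilon'\ge\epsilon\theta$.

Put $e^{-t}=1-\epsilon'$, $u=\epsilon'/2$ and $v=u/(u-1)$. The condition on $t$ becomes $1-\epsilon'\le(1-u)^2$, which holds. For positive $f,g$, the reverse H\"older inequality and the quoted result give
\[
E(fK_tg)\ge\|f\|_u\|K_tg\|_v\ge\|f\|_u\|g\|_u\ge(Ef\cdot Eg)^{1/u}.
\]
The last step uses $f^u\ge f$ and $g^u\ge g$. The general case follows by continuity.
\end{proof}

\begin{proof}[Proof of Theorem 2]
The last assertion is Lemma 2(b). For the first, suppose that for infinitely many $n$ a circuit $A$ of size $\exp(n^{1-\eta})$ succeeds with probability $\sigma\ge\exp(-n^{1-\eta})$. An instance can be padded with random constraints, so we may assume $m=\lceil(r_{cr}-n^{-\delta})n\ln n\rceil$. We may also fix the random inputs of $A$.

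Choose $\kappa<\kappa'<1$. Decreasing $\eta$ preserves our supposition, so assume $\eta<\min\{1,\delta,\alpha(1-\kappa')\}$. For large $n$, both $E(N)$ and $4E_{P_x}(L_x^2)$ are then at most $\exp(n^{1-\eta})$, the latter by Lemma 1.

\emph{Step 1: recovering the secret with small probability.}
Put $\sigma_x=P_x(A(I)=x)$. Then $\sigma=\sum_x(1-p)^m\sigma_x$. So the average of $\sigma_x$ over $x$ is $\sigma/E(N)\ge\exp(-2n^{1-\eta})$. The Paley--Zygmund inequality gives $P_x(L_x\ge1/2)\ge\exp(-n^{1-\eta})$.

Define a circuit $B$ on $m$ samples as follows. Apply $\Phi$. Replace each constraint, with probability $\epsilon=n^{-\eta/2}$, by a fresh constraint of Model RB. Run $A$, and apply the maps $\phi_i^{-1}$ to its output where they are defined. On planted samples, $B$ returns $s$ whenever $A$ returns $x$.

Fix $s$ and $x$. Apply Lemma 4 with $\mu^m=P_x$, $\nu^m=P$ and $\theta=1-p$, taking $f$ and $g$ to be the indicators of $L_x\ge1/2$ and of $A=x$. Since $L_x\ge f/2$, the probability that $A$ returns $x$ is at least
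\[
\tfrac12(1-\epsilon)^m\big(\sigma_x\exp(-n^{1-\eta})\big)^{2/(\epsilon(1-p))}.
\]
Average over $x$ and use Jensen's inequality. For every $s$, the circuit $B$ returns $s$ with probability at least $\exp(-O(n^{1-\eta/2}\ln n))\ge\exp(-n^{1-\eta/3})$.

\emph{Step 2: amplification.}
Fix $s$, and let $\mu$ and $\nu$ be the laws of a planted and a null sample. Then $\nu\ge b^{-k}\mu$. Let $g(\omega)$ be the probability that $B$ returns $s$ on input $\omega$. Resample as in Lemma 4, now with $\epsilon=n^{-\eta/6}$, and put
\[
Z(\omega)=E[g(\omega')\mid\omega],\qquad
z=(1-\epsilon)^m\big(\tfrac1{10}\exp(-n^{1-\eta/3})\big)^{2b^k/\epsilon}\ge\exp(-n^{1-\eta/7}).
\]
Then $\Pr(Z<z)<1/10$. Otherwise, with $f$ the indicator of $Z<z$, Lemma 4 would give $E(fZ)\ge z$, which is impossible.

Resampling from $\nu$ needs no knowledge of $s$. Run $B$ on $\lceil3/z\rceil$ independent resamplings of the given $m$ samples. Accept if one of the outputs satisfies $\lceil n\ln n\rceil$ further samples. On planted samples this accepts with probability at least $0.9(1-e^{-3})$.

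A fixed assignment satisfies a null sample with probability $E|R|/b^k$. This is below $1$, because a source that always gives the full relation has $\kappa_1\ge b^k-1$. By a union bound over the $b^n$ assignments, null samples are accepted with probability $o(1)$. The test has size at most $\exp(n^{1-\eta/8})$, contradicting strong security.
\end{proof}

\section{The Relation between Fixed-Domain Models and Model RB}

We now construct the sources, starting with the Boolean case.

\subsection{Goldreich's Generator and Random 3-SAT}

Let $M=2^k$ and $p\le1/M$. Let $g:\Z_2^k\to\mathbb R$ be such that $g(0)=1$ and $(1-g)/M$ is a probability distribution. Define a source $Q^g$ as follows. With probability $Mp$ the relation omits one tuple, drawn from this distribution. Otherwise it is the full relation.

Put $\kappa(g)=\sum_{u\ne0}g(u)^2$. Since $\sum_{u\ne0}g(u)=-1$, we have $\sum_{u\ne0}(1-g(u))^2=M+1+\kappa(g)$. Hence
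\begin{align*}
1+\chi^2(Q^g,U_0)&=\frac{(1-Mp)^2}{(1-p)^{M-1}}+\frac{p(M+1+\kappa(g))}{(1-p)^{M-2}}=1+\kappa(g)p+O_k(p^2),\\
1+\chi^2(\bar Q^g,U)&=\frac{(1-Mp)^2}{(1-p)^{M}}+\frac{Mp}{(1-p)^{M-1}}=1+O_k(p^2).
\end{align*}
As $\Lambda=p+O(p^2)$, this gives
\begin{equation}\label{cost}
\kappa_1=\kappa(g)+O_k(p),\qquad \kappa_0=O_k(p).
\end{equation}

\begin{proof}[Proof of Theorem 3]
Fix integers $J\ge1$ and $a$ with $J+2\le a\le3J$ and $a+2J\le k$. They are chosen at the end.

\emph{Adding samples.}
Take a chain of $J$ XOR-AND samples and add their labels. Each sample after the first is either unrelated to its predecessor, or has its first index equal to the third or the fourth index of its predecessor. A link to the third index cancels two linear terms. A link to the fourth places one linear term on a variable that already occurs in a product. So we can fix a pattern of links that leaves exactly $a$ variables occurring only linearly, and $2J$ variables occurring in products.

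Append $k-a-2J$ uniform indices. Start again if any indices coincide beyond the prescribed links, which has probability $O(1/n)$. Put the $k$ uncancelled indices in uniformly random order. By symmetry this gives a uniform scope $e$. It also gives a known function $F:\Z_2^k\to\Z_2$ and the sum $y$ of the labels. For planted samples $y=F(s_e)$, and for null samples $y$ is an independent uniform bit. The function $F$ is balanced, because $a\ge1$.

To obtain $O(n\ln n)$ independent chains, sort $Cn\ln n$ samples into $n$ queues by their first index. Serve a linked request from the prescribed queue and any other request from a uniformly random queue. With unlimited queues the chains are independent given $s$, and each uses a given queue with probability at most $J/n$. By the Chernoff bound, with probability $1-o(1)$ every queue receives $O(\ln n)$ requests. For a large enough constant $C$, with probability $1-o(1)$ no queue runs out.

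\emph{Producing a relation.}
Choose $z$ uniformly from the $M/2$ tuples with $F(z)\ne y$. With probability $Mp$ output the scope $e$ with the relation that omits only $z$, and otherwise with the full relation. For null samples $z$ is uniform and independent of $e$.

For planted samples, fix $s$ and all indices with their order. Let $X_0\subseteq[k]$ be the set of the $a$ purely linear positions, and $X_1$ the set of the $2J$ positions in products. Consider $F(s_e+u)+F(s_e)$ as a function of the negation bits. It is a uniform bit if $u$ is nonzero somewhere on $X_1$, and it equals $\sum_{l\in X_0}u_l$ otherwise. Therefore
\[
E(-1)^{F(s_e+u)+F(s_e)}=E(-1)^{\sum_{l\in X}u_l},
\]
where $X$ is the union of $X_0$ and a uniform subset of $X_1$. Let $g(u)$ be the average of this quantity over the random order, which is independent of $e$. Given $s$ and $e$, the offset $z+s_e$ equals $u$ with probability $(1-g(u))/M$.

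We have thus mapped planted and null XOR-AND samples to planted and null samples of $Q^g$, in polynomial size and with total error $o(1)$. So $Q^g$ inherits $T$-security. By (\ref{cost}), it remains to make $\kappa(g)<1$.

\emph{The cost.}
After the random ordering, $|X|=a+i$ with probability $4^{-J}\binom{2J}i$, and $X$ is uniform given its size. By Parseval's identity,
\begin{equation}\label{parseval}
1+\kappa(g)=\sum_{i=0}^{2J}4^{-J}\binom{2J}iw_i,\qquad
w_i=\frac{4^{-J}\binom{2J}i}{2^{-k}\binom k{a+i}} .
\end{equation}
For $k=6,9,10$ take $(J,a)=(1,3),(1,3),(2,4)$ respectively. The sum is then $29/15$, $104/63$ and $166/105$, each less than $2$.

For every other $k\ge7$ put $K=\lceil k/2\rceil$, so that $K=4$ or $K\ge6$. Take $J=\lceil K/4\rceil$ and $a=K-J$. Then $J+2\le a\le3J$, and $a'=k-a-2J$ is $a$ or $a-1$. Direct cancellation shows that $w_{i+1}\ge w_i$ exactly when $(2J-i)a\ge(i+1)a'$. This holds for $i<J$. It fails for $i\ge J$, because $a\ge J+2$. So the sum in (\ref{parseval}) is at most $w_J$.

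Write $v_j=4^{-j}\binom{2j}j$. For both parities of $k$ we have $2^{-k}\binom kK=v_K$. The sequence $\sqrt j\,v_j$ is strictly increasing, since consecutive terms have ratio $(2j+1)/(2\sqrt{j(j+1)})$. Thus
\[
1+\kappa(g)\le w_J=v_J/v_K<\sqrt{K/J}\le2 .
\]
Set $\kappa(k)=\kappa(g)$. For $k=8$ we have $(J,a)=(1,3)$, and the sum in (\ref{parseval}) is $52/35$.
\end{proof}

\begin{proof}[Proof of Theorem 5]
Take a random 3-SAT formula with $m$ clauses. Extend each clause to $k$ distinct variables by adding random literals. With probability $Mp$ replace it by its relation of satisfying tuples, and otherwise by the full relation. The results are null samples of any of the sources $Q^g$. Apply $\Phi$ and run the refuter.

If the formula is satisfiable, so is the resulting instance, whatever the random choices. Hence we have a refuter for 3-SAT. By (\ref{cost}), $\alpha(1-\rho\kappa_0)>1$ for small $p$. Lemma 1(b) then shows that the instance is within total variation distance $o(1)$ of $P$.
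\end{proof}

\subsection{Random Relations on a Fixed Domain}

Austrin and H\aa stad (2011) showed that random relations of large arity support pairwise uniform distributions. We need fixed arity, and a distribution that is also nearly flat. We obtain it by local corrections of the kind used for fractional decompositions (Barber et al., 2017).

\begin{proof}[Proof of Theorem 4]
All asymptotics in this proof are for $b\to\infty$. A \emph{cube} is a set of eight tuples in $\Z_b^k$, obtained by choosing two values in each of the first three coordinates and one value in each of the others. Each tuple $y$ lies in $(b-1)^3$ cubes. Index the other seven corners of such a cube by the set of coordinates in which they differ from $y$.

For each $y$ and each membership pattern of these seven corners, count the cubes through $y$ on which $R$ has that pattern. Call $R$ \emph{good} if all these counts are within $b^{11/4}$ of their means under $U$. For $j=1,2,3$, there are $O(b^j)$ relevant tuples at Hamming distance $j$ from $y$, and each affects a count by at most $b^{3-j}$. The squared effects sum to $O(b^5)$. By the bounded differences inequality and a union bound, $U(\text{good})=1-o(1)$.

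Let $R$ be good. For $z\notin R$, let $\mathcal C(z)$ be the set of cubes in which $z$ is the only corner outside $R$. Its size is $(1+o(1))b^3(1-p)^7$. Define
\[
\mu_R(y)=1-\sum_{z\notin R}\frac1{|\mathcal C(z)|}\sum_{C\in\mathcal C(z)}\mathbf 1[y\in C]\,(-1)^{\mathrm{dist}(y,z)} .
\]
The alternating signs on a cube sum to zero whenever two coordinates are fixed. Hence $\mu_R$ has average $1$ given any two coordinates. For $y\notin R$ only $z=y$ contributes, so $\mu_R(y)=0$.

For $y\in R$, each of the seven positions of $z$ relative to $y$ accounts for $(1+o(1))b^3p(1-p)^6$ cubes. The seven signs add up to $-1$. So, uniformly over good $R$ and $y\in R$,
\[
\mu_R(y)=1+\frac p{1-p}+o(1)=\frac{1+o(1)}{1-p}.
\]
Thus $b^{-k}\mu_R$ is a pairwise uniform probability distribution on $R$.

Set $Q_b(R)=U(R\mid\text{good})\,\mu_R(0)$. The construction commutes with translations, so the mean of $\mu_R(y)$ over good $R$ is the same for every $y$, and hence is $1$. Therefore $Q_b$ is a probability distribution. For the same reason, a planted sample with $s_e=y$ shows the relation $R$ with probability $U(R\mid\text{good})\mu_R(y)$. So the null law is $U(\cdot\mid\text{good})$, and the posterior law of $s_e$ is $b^{-k}\mu_R$.

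Finally, both $Q_b/U_0$ and $\bar Q_b/U$ are at most $1+o(1)$ everywhere. Since $\chi^2(\mu,\nu)\le\max(\mu/\nu)-1$, the cost is $o(1)$.
\end{proof}

\section{Conclusions and Future Work}

We have given a conditional answer to the question of Xu and Li. If the XOR-AND generator is secure, then for $k\ge6$, small $p$ and large $\alpha$, efficient algorithms cannot tell the satisfiable instances at the transition from the unsatisfiable ones. Under strong security, and for every $\alpha>1/k$, search needs nearly exponential time in a band below the transition. The proofs use the growing domains, which give room to hide a fixed-domain problem. They also use the exact location of the threshold, near which solutions are few enough for an algorithm to be led to the hidden one.

Three questions remain. First, we obtain no hardness result for $k=2$, where the only relation that supports a pairwise uniform distribution is the full one. Second, our results on deciding and solving rest on the security of $Q_b$ when $3\le k\le5$ or when $p$ is not small. It would be better to derive them from an established assumption. Third, the hard band in Theorem 2 has width $n^{-\delta}$ in $r$. Extending it to a constant fraction of the satisfiable phase seems to need a reduction that can use any solution, whereas ours can use only the planted one.

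\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Achlioptas, D., \& Coja-Oghlan, A. (2008). Algorithmic barriers from phase transitions. In \emph{Proc.\ FOCS}.

Austrin, P., \& H\aa stad, J. (2011). Randomly supported independence and resistance. \emph{SIAM Journal on Computing, 40}.

Barber, B., K\"uhn, D., Lo, A., Montgomery, R., \& Osthus, D. (2017). Fractional clique decompositions of dense graphs and hypergraphs. \emph{Journal of Combinatorial Theory B, 127}.

Barbour, A. D., Holst, L., \& Janson, S. (1992). \emph{Poisson Approximation}. Oxford University Press.

Bresler, G., \& Huang, B. (2021). The algorithmic phase transition of random $k$-SAT for low degree polynomials. In \emph{Proc.\ FOCS}.

Cheeseman, P., Kanefsky, B., \& Taylor, W. (1991). Where the really hard problems are. In \emph{Proc.\ IJCAI}.

Chv\'atal, V., \& Szemer\'edi, E. (1988). Many hard examples for resolution. \emph{Journal of the ACM, 35}.

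Couteau, G., Dupin, A., M\'eaux, P., Rossi, M., \& Rotella, Y. (2018). On the concrete security of Goldreich's pseudorandom generator. In \emph{Proc.\ ASIACRYPT}.

Ding, J., Sly, A., \& Sun, N. (2022). Proof of the satisfiability conjecture for large $k$. \emph{Annals of Mathematics, 196}.

Feldman, V., Perkins, W., \& Vempala, S. (2015). On the complexity of random satisfiability problems with planted solutions. In \emph{Proc.\ STOC}. arXiv:1311.4821.

Goldreich, O. (2000). Candidate one-way functions based on expander graphs. ECCC TR00-090.

Juels, A., \& Peinado, M. (2000). Hiding cliques for cryptographic security. \emph{Designs, Codes and Cryptography, 20}.

Kothari, P. K., Mori, R., O'Donnell, R., \& Witmer, D. (2017). Sum of squares lower bounds for refuting any CSP. In \emph{Proc.\ STOC}. arXiv:1701.04521.

Krzakala, F., \& Zdeborov\'a, L. (2009). Hiding quiet solutions in random constraint satisfaction problems. \emph{Physical Review Letters, 102}.

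Mossel, E., Oleszkiewicz, K., \& Sen, A. (2013). On reverse hypercontractivity. \emph{Geometric and Functional Analysis, 23}. arXiv:1108.1210.

Mossel, E., Shpilka, A., \& Trevisan, L. (2003). On $\epsilon$-biased generators in $\mathrm{NC}^0$. In \emph{Proc.\ FOCS}.

O'Donnell, R., \& Witmer, D. (2014). Goldreich's PRG: Evidence for near-optimal polynomial stretch. In \emph{Proc.\ CCC}.

Vafa, N., \& Vaikuntanathan, V. (2025). Symmetric perceptrons, number partitioning and lattices. In \emph{Proc.\ STOC}.

Xu, K., Boussemart, F., Hemery, F., \& Lecoutre, C. (2007). Random constraint satisfaction: Easy generation of hard (satisfiable) instances. \emph{Artificial Intelligence, 171}, 514--534.

Xu, K., \& Li, W. (2000). Exact phase transitions in random constraint satisfaction problems. \emph{Journal of Artificial Intelligence Research, 12}, 93--103.

Xu, K., \& Li, W. (2006). Many hard examples in exact phase transitions. \emph{Theoretical Computer Science, 355}, 291--302.

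Xu, K., \& Zhou, G. (2023). SAT requires exhaustive search. arXiv:2302.09512.

Zhao, C., Xu, K., \& Zheng, Z. (2008). On the scaling window of Model RB. arXiv:0801.3871.

Zhou, G. (2021). Hiding solutions in model RB: Forced instances are almost as hard as unforced ones. arXiv:2103.06649.

\endgroup
\end{document}
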